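# Over-Relaxed Gibbs Sampler: dimension-free square-root acceleration for log-concave scalar factors with a Gaussian coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributions made of arbitrary log-concave scalar factors coupled by a Gaussian term. They include Gaussian posteriors with positivity or $\ell^1$ priors, edge-preserving location mixtures and probit models. We construct a rejection-free sampler that leaves the target exactly invariant. Each step uses at most four matrix-vector products, together with scalar distribution and quantile functions, which are assumed available. Given a bound $\kappa$ on the condition number, defined through a transport inequality, the sampler reduces relative entropy by a fixed factor in $O(\sqrt\kappa)$ expected steps. The constants do not depend on the dimension, and neither smoothness nor a warm start is needed. The same rate holds in $L^2$ under a Poincaré inequality. The result follows from a general acceleration theorem for two-block over-relaxation by quantile reflection. When hyperparameters act only on the scalar factors and $\kappa$ is uniform in them, $O(\sqrt\kappa)$ products replace the exact high-dimensional draw of a Gibbs sampler and retain a fixed fraction of its spectral gap.

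## I. Introduction

### A. Context and problem statement

In Bayesian inversion, the expensive step of a Gibbs sampler is usually the draw of the image. Féron, Orieux and Giovannelli [1] proposed to replace it by a move that costs a few applications of the forward operator. Their aim was to keep the exact posterior as the limit and still converge quickly. They left for future work the rate of convergence and the extension to non-Gaussian models with hidden variables.

We address this aim, with a different algorithm, for the distributions

$$
\pi(dx,db)\ \propto\ \exp\Big(-\tfrac12|Mx-b|^2\Big)\prod_{i=1}^N\alpha_i(dx_i)\prod_{j=1}^K\beta_j(db_j).\tag{1}
$$

Here $x$ is the image and $b$ collects the data and the hidden variables. Each $\alpha_i$ and $\beta_j$ is a log-concave measure on $\mathbb R$, possibly a point mass. The matrix $M$ is available only through products with $M$ and $M^t$.

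If the law of $x$ is $m$-strongly log-concave, the relevant condition number $\kappa$ is of order $1+\|M\|^2/m$. Accelerated optimization then finds the mode in a number of products proportional to $\sqrt\kappa$, in any dimension. The question is whether an exact sampler can have the same rate.

### B. Existing approaches

1. **Gaussian targets.** Perturbation-optimization [2], its Metropolis correction [3] and polynomial methods [4], [5] cost about one linear solve per draw. Polynomial methods need $O(\sqrt\kappa\log(N/\varepsilon))$ products for accuracy $\varepsilon$, and this is essentially optimal [5], [6].

2. **Auxiliary variables.** Gaussian augmentations remove the linear solve [7], [8]. Dimension-free rates are known for split Gibbs samplers [9], the proximal sampler [10], log-concave Gibbs samplers [11] and probit data augmentation [12]. These bounds are linear in the condition number.

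3. **Over-relaxation.** Adler [13] introduced it for Gaussian conditionals, and its gain can be computed when the whole target is Gaussian [14], [4]. Neal [15] extended the method to other conditionals. A recent accelerated Gibbs sampler has relaxation time $O(\sqrt{\kappa\log N})$ on Gaussian targets [16].

4. **Kinetic dynamics.** Square-root acceleration holds for log-concave targets in continuous time, in $L^2$ [17], [18] and in entropy [19]. Discretization introduces a dependence on the dimension, for example $\tilde O(\sqrt\kappa N^{1/4})$ gradients from a warm start (see [6, Remark 1.3]). For general potentials accessed through their gradients, sampling is strictly harder than in the Gaussian case [20], so some structure is needed.

### C. Contribution

We prove that over-relaxation achieves the square-root rate for the whole class (1).

- Theorems 1 and 2 concern two blocks of log-concave scalar factors with a convex quadratic coupling. Under a transport inequality with known constant $\kappa$, relative entropy contracts in $O(\sqrt\kappa)$ expected block updates. A Poincaré inequality gives the same conclusion for $\chi^2$.
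- Theorem 3 implements the sampler for (1) with at most four products per update, from any starting point. For centered Gaussians with $\kappa\le N^{2-\delta}$, its cost has the order of the lower bound of [6], as long as that cost is below $N$.
- Proposition 2 includes hyperparameters, provided $M$ does not depend on them and $\kappa$ is uniform.

To our knowledge, this is the first proof of dimension-free square-root acceleration by over-relaxation for a general class of non-Gaussian targets. Nothing below relies on the convergence statements of [1].

The reflection that we use is the deterministic limit of Neal's ordered over-relaxation [15], and the augmentation is of the kind used in [7], [8]. The new ingredients are a two-sided inequality for quantile reflections and a multiscale entropy argument along their orbits.

### D. Outline

Section II presents the sampler and its convergence. Section III applies it to large inverse problems, and Section IV concludes. The longer proofs are in the Appendix.

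## II. Over-relaxed Gibbs sampler

A *scalar factor* is either a point mass or a nonzero measure $e^{-\varphi(t)}dt$, with $\varphi:\mathbb R\to(-\infty,+\infty]$ convex. In this section the target is a probability measure

$$
\Pi(dx,dz)\ \propto\ \exp\Big(-\tfrac12|x|^2-\tfrac12|z|^2+z^tVx\Big)\,\alpha(dx)\,\beta(dz),\qquad \|V\|\le1,\tag{2}
$$

where $\alpha$ and $\beta$ are products of scalar factors. This measure is log-concave, and so are its marginals $\Pi_x$ and $\Pi_z$ by Prékopa's theorem. Coordinates that carry a point mass never move, and we omit them from the proofs.

We write $\mathrm{KL}$ for relative entropy and $W$ for the quadratic Wasserstein distance.

### A. Preliminary results

We use four classical facts.

- **Contraction** [21]. The increasing map that sends $\mathcal N(0,1)$ to a law proportional to $e^{-t^2/2-\varphi(t)}dt$, with $\varphi$ convex, is 1-Lipschitz.
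- **Transport** [22], [23]. If $\pi$ is $m$-strongly log-concave, then $W^2(\mu,\pi)\le(2/m)\mathrm{KL}(\mu|\pi)$.
- **Displacement convexity** [24]. Let $\pi$ be log-concave and let $(Y,Y')$ be an optimal coupling of two laws with finite second moments. Then the relative entropy of $(1-s)Y+sY'$ with respect to $\pi$ is convex in $s\in[0,1]$.
- **Transport and variance** [25]. If $\pi$ has Poincaré constant at most $\kappa$, then $W^2(\mu,\pi)\le4\|\mu-\pi\|_{\dot H^{-1}(\pi)}^2\le4\kappa\,\chi^2(\mu|\pi)$.

For a scalar factor $\lambda$ and $u\in\mathbb R$, let $\lambda_u(dt)\propto e^{-(t-u)^2/2}\lambda(dt)$, and let $\Gamma_u$ be its distribution function. Both conditionals of (2) are products of such laws. The vector of parameters $u$ is $V^tz$ for $x$ given $z$, and $Vx$ for $z$ given $x$.

Let $P_a$ denote the conditional law of one block when the other equals $a$. It is defined for every vector $a$.

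**Definition 1.** The *reflection* $R_a$ of a block replaces each of its coordinates $t$ by $\Gamma_u^{-1}(1-\Gamma_u(t))$. It is an involution that preserves $P_a$.

**Definition 2.** A *refresh* of a block is a Markov kernel $S_a$ such that $\mathrm{KL}(qS_a|P_a)\le\frac14\mathrm{KL}(q|P_a)$ for every $a$ and every law $q$. An exact draw from $P_a$ is a refresh.

Reflections and refreshes both preserve $\Pi$. A reflection need not be Lipschitz. However, a point and its reflection can be controlled together.

**Lemma 1.** Let $T(u,s)=\Gamma_u^{-1}(\Phi(s))$, where $\Phi$ is the standard normal distribution function. Then $0\le\partial_uT\le\partial_sT\le1$, and

$$
\big(T(u,s)-T(u',s')\big)^2+\big(T(u,-s)-T(u',-s')\big)^2\le2(u-u')^2+3(s-s')^2.\tag{3}
$$

**Lemma 2.** For all values $a,a'$ of one block and every law $q$ of the other,

$$
W^2(q,P_{a'})+W^2(R_aq,P_{a'})\le2|a-a'|^2+6\,\mathrm{KL}(q|P_a),\tag{4}
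$$

$$
\mathrm{KL}(P_a|P_{a'})\le\tfrac12|a-a'|^2,\qquad \mathrm{KL}(q|P_{a'})\le2\,\mathrm{KL}(q|P_a)+|a-a'|^2.\tag{5}
$$

*Proof of both lemmas.* See Appendix A. ∎

The coefficient of $|a-a'|^2$ in (4) is exactly 2. This is what allows the inequality to be used over many consecutive reflections.

### B. The algorithm and its convergence

At any time one block is called the *pivot*. For $j\ge0$, define $r_j\in(0,1)$ by $(1-r_j)^2/r_j=4^{-j}$.

> **Algorithm 1: one cycle of the over-relaxed Gibbs sampler, with parameter $J\ge1$.**
>
> Take $x$ as the pivot. For $j=J-1,J-2,\dots,0$, perform $14(J-j)$ runs of level $j$. A *run of level $j$* consists of four steps.
>
> 1. Draw $n\in\mathbb Z$ with probability proportional to $r_j^{|n|}$.
> 2. Reflect the two blocks alternately, $|n|$ times in all. Begin with the pivot if $n>0$, and with the other block if $n<0$.
> 3. If $n$ is odd, the other block becomes the pivot.
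> 4. Refresh the block that is not the pivot.

A run of level $j$ has length of order $2^j$. Let $\mathcal K_J$ be the Markov kernel of one cycle.

**Theorem 1.** Let $\Pi$ be any probability measure of the form (2). The kernel $\mathcal K_J$ preserves $\Pi$. A cycle makes at most $40\cdot2^J$ reflections on average, and $7J(J+1)$ refreshes. For every initial law $\mu$,

$$
\mathrm{KL}(\mu\mathcal K_J|\Pi)\le\Big(1-\frac1{211}\Big)\mathrm{KL}(\mu|\Pi)+\frac{4^{-J}}8\,W^2(\mu_x,\Pi_x).\tag{6}
$$

*Proof.* See Appendices B and C. ∎

The last term decreases as the inverse square of the work. To absorb it, consider the following conditions, with $\kappa\ge1$.

- **H-1.** $W^2(\nu,\Pi_x)\le2\kappa\,\mathrm{KL}(\nu|\Pi_x)$ for all $\nu$.
- **H-2.** $\operatorname{Var}_{\Pi_x}(f)\le\kappa\int|\nabla f|^2d\Pi_x$ for all smooth $f$.

Both hold if $\Pi_x$ is $\kappa^{-1}$-strongly log-concave. Condition H-2 holds with some finite $\kappa$ for every log-concave law.

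**Theorem 2.** Let $\Pi$ have the form (2), and let $J$ be the least integer with $4^J\ge512\kappa$. A cycle then makes $O(\sqrt\kappa)$ block updates on average. For every $\mu$,

$$
\mathrm{KL}(\mu\mathcal K_J|\Pi)\le\tfrac{399}{400}\,\mathrm{KL}(\mu|\Pi)\quad\text{under H-1},
$$

$$
\chi^2(\mu\mathcal K_J|\Pi)\le\tfrac{399}{400}\,\chi^2(\mu|\Pi)\quad\text{under H-2}.
$$

*Proof.* Note that $1/211-1/512>1/400$. Under H-1, the last term of (6) is at most $\mathrm{KL}(\mu|\Pi)/2048$, which gives the first bound.

Under H-2, take $\mu=(1+\epsilon g)\Pi$ with $g$ bounded and centered. Then $\mu\mathcal K_J=(1+\epsilon\mathcal K_J^*g)\Pi$, and $\mathcal K_J^*g$ is also bounded and centered. We have

$$
\mathrm{KL}(\mu|\Pi)=\tfrac12\epsilon^2\|g\|_2^2+O(\epsilon^3),\qquad W^2(\mu_x,\Pi_x)\le4\kappa\epsilon^2\|g\|_2^2.
$$

Divide (6) by $\epsilon^2/2$ and let $\epsilon\to0$. This gives $\|\mathcal K_J^*g\|_2^2\le(1-1/211+1/512)\|g\|_2^2$. The bound extends to all centered $g\in L^2(\Pi)$ by density. ∎

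For example, consider a bipartite graph with degrees between 1 and $\Delta$, and the field

$$
\exp\Big(-\tfrac12\sum_{\{i,j\}\text{ edge}}(s_i-s_j)^2-\sum_i\varphi_i(s_i)\Big),
$$

where each $\varphi_i$ is $m$-strongly convex. In the variables $\sqrt{\deg i}\,s_i$ it has the form (2), with $V$ the normalized adjacency matrix. Checkerboard over-relaxation, scheduled as in Algorithm 1, therefore contracts entropy in $O(1+\sqrt{\Delta/m})$ sweeps, whatever the size of the graph.

### C. Choice of the run lengths

Over-relaxation is usually run with a constant refresh rate. Our bound for that choice loses one logarithm.

**Proposition 1.** Assume H-1 and choose $J$ as in Theorem 2. After $t$ consecutive runs of level $J$, the law $\mu_t$ satisfies

$$
\mathrm{KL}(\mu_t|\Pi)\le2e^{-t/(1712J)}\,\mathrm{KL}(\mu_0|\Pi).
$$

*Proof.* See Appendix D. ∎

Thus $O(\sqrt\kappa\log(2\kappa))$ updates suffice to halve the entropy. The decreasing levels in Algorithm 1 remove the logarithm from the bound.

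## III. Bayesian inversion as a large scale problem

### A. Problem statement

Model (1) allows any combination of the following terms.

- Point masses $\beta_j$ give Gaussian likelihoods and quadratic penalties.
- The factors $\alpha_i$ give positivity, box constraints or an $\ell^1$ prior, without smoothing.
- Laplace factors $\beta_j$ on pixel differences give the edge-preserving location mixture of [26].
- Lebesgue measure on a half-line gives a probit observation [27].
- The factor $\exp(y_jb_j-e_je^{b_j})\,db_j$ gives a Poisson count with independent Gaussian heterogeneity, as in disease mapping [28].

Let $L\ge\|M\|^2$ be known. We replace $x$ by $\sqrt{2L}\,x$, so that from now on

$$
Q=M^tM\preceq I/2.
$$

Conditions H-1 and H-2 refer to the marginal $\pi_x$ in these units. If the original marginal is $m$-strongly log-concave, one can take $\kappa=\max(1,2L/m)$.

### B. Gibbs sampler

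Let $C=(I-Q)^{1/2}$, and add a variable $c$ with conditional law $\mathcal N(Cx,I)$. Put $z=(b,c)$ and $V=\binom MC$. Since $V^tV=I$, the joint law $\Pi$ has the form (2), and its $(x,b)$-marginal is $\pi$.

The algorithm stores $v=Cc$ in place of $c$, so the matrix $C$ is never computed.

> **Algorithm 2: block updates for model (1).**
>
> - *Reflection or refresh of $x$ (one product).* Compute $u=M^tb+v$. Reflect or redraw each $x_i$ under $(\alpha_i)_{u_i}$.
> - *Reflection of $z$ (two products).* Compute $u=Mx$. Reflect each $b_j$ under $(\beta_j)_{u_j}$, and set $v\leftarrow2(x-M^tu)-v$.
> - *Refresh of $z$ (four products).* Compute $u=Mx$, and redraw each $b_j$ under $(\beta_j)_{u_j}$. With independent standard Gaussian vectors $\xi$ and $\xi'$, set
> $$g=x+\xi+M^t(\xi'-u),\qquad v\leftarrow g+M^tM(v-g).$$

The perturbation $M^t\xi'\sim\mathcal N(0,Q)$ is the one recommended in [1]. Here it is drawn only $O(\log^2(2\kappa))$ times per cycle. For a Gaussian target with potential $U$, the reflections reduce to the leapfrog recursion $x_{t+1}=2x_t-x_{t-1}-4\nabla U(x_t)$. The exactness of its position marginal is familiar from the BAOAB scheme [29].

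To start from a point $x_0$, draw $b_j\sim(\beta_j)_{(Mx_0)_j}$ and $v\sim\mathcal N((I-Q)x_0,I)$, all independently. Then draw $x$ given $(b,v)$.

### C. Complexity results

**Theorem 3.** Let $\pi$ have the form (1), with $Q\preceq I/2$. Algorithm 1, with the updates of Algorithm 2, preserves $\Pi$ and satisfies Theorem 2. Under H-1, and from any $x_0$, it returns $(x,b)$ with relative entropy at most $\varepsilon\in(0,\frac12]$ with respect to $\pi$, after an expected number of products

$$
O\left(\sqrt\kappa\,\log\frac{N+\mathbb E_\pi|x-x_0|^2}{\varepsilon}\right).
$$

The implied constant is absolute.

*Proof.* We first check that the last update of Algorithm 2 is a refresh. Given $x$, the vector $\eta=c-Cx$ is standard Gaussian under $\Pi$ and independent of $b$. The update reads

$$
\eta\leftarrow Q\eta+C(\xi+M^t\xi'),
$$

and the added noise has covariance $C(I+Q)C=I-Q^2$.

This is a Gaussian autoregression with correlation matrix $Q$. It is the composition of autoregressions with correlations $2Q$ and $I/2$, both of which preserve $\mathcal N(0,I)$. The second divides relative entropy by at least 4, by the Gaussian logarithmic Sobolev inequality. Since $b$ is redrawn exactly, Definition 2 holds.

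Next let $q$ be the initial law of $z$. Its $c$-component is $\mathcal N(Cx_0,C^{-2})$ with $I\preceq C^{-2}\preceq2I$, so $\mathrm{KL}(q|P_{x_0})\le N/2$. The block $x$ is drawn from its exact conditional. By convexity and (5), the initial joint entropy is therefore

$$
\mathrm{KL}(q|\Pi_z)\le\mathbb E_\pi\,\mathrm{KL}(q|P_x)\le N+\mathbb E_\pi|x-x_0|^2.
$$

Iterating Theorem 2 completes the proof. ∎

**Comparison with the Gaussian lower bound.** For a centered Gaussian with condition number $\kappa$, Theorem 3 and Pinsker's inequality give total variation error $\varepsilon$ in $O(\sqrt\kappa\log(\kappa N/\varepsilon))$ products. The run lengths are independent with geometric tails, so the same order holds as a deterministic cap.

For $\kappa\ge4$ and $\varepsilon\le1/16$, Zhou and Suzuki [6, Theorem 3.1] prove the lower bound

$$
\tfrac1{256}\min\Big\{N,\ \sqrt\kappa\log\Big(1+\frac N{\sqrt\kappa\,\varepsilon}\Big)\Big\}.
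$$

They state it for products with the precision matrix. Their hard precisions have blocks $I+\frac{\kappa-1}4(I-O)^t(I-O)$ with $O$ orthogonal. Their proof lets each query observe products with both $O$ and $O^t$, so it also covers products with the corresponding factor $M$.

**Hyperparameters.** Let the scalar factors now depend on a variable $\theta$, with $M$ fixed:

$$
p(d\theta,dx,db)\ \propto\ e^{-|Mx-b|^2/2}\,\alpha^\theta(dx)\,\beta^\theta(db)\,p_0(d\theta).
$$

No convexity in $\theta$ is assumed. Let $\rho$ be the maximal correlation between $x$ and $\theta$. The ideal Gibbs sampler alternates exact draws of $\theta$ given $x$ and of $x$ given $\theta$. Its marginal chains have spectral gap $1-\rho^2$ [30].

**Proposition 2.** Suppose that $p(x|\theta)$ satisfies H-2 with the same $\kappa$ for all $\theta$. Consider the iteration that draws $\theta$ given $x$, draws $b$ given $(x,\theta)$, keeps $v$, and then runs one cycle with $J$ as in Theorem 2. It preserves the joint law of $(\theta,x,b,v)$ and multiplies the $\chi^2$ divergence by at most $1-(1-\rho^2)/400$. Apart from the draw of $\theta$, it uses $O(\sqrt\kappa)$ products on average.

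*Proof.* We use the usual comparison argument for hybrid Gibbs samplers. Let $g$ be the density minus one. Given $x$, the variable $v$ is independent of $(\theta,b)$. Hence the first two draws replace $g$ by $g_1=\mathbb E[g|x,v]$, and

$$
\|\mathbb E[g_1|\theta]\|_2=\big\|\mathbb E\big[\mathbb E[g_1|x]\,\big|\,\theta\big]\big\|_2\le\rho\|g_1\|_2.
$$

The cycle preserves the conditional mean given $\theta$. By Theorem 2, it multiplies the conditional variance by at most $399/400$. The final squared norm is thus at most $\frac{399}{400}\|g_1\|_2^2+\frac1{400}\rho^2\|g_1\|_2^2$, and $\|g_1\|_2\le\|g\|_2$. ∎

This covers the super-resolution model of [1] when its two precisions are restricted to compact intervals of $(0,\infty)$. Indeed, for $\gamma\le\bar\gamma$,

$$
e^{-\gamma(t-y)^2/2}\ \propto\ \int e^{-(\sqrt{\bar\gamma}\,t-b)^2/2}\,\mathcal N\big(db;\sqrt{\bar\gamma}\,y,\ \bar\gamma/\gamma-1\big).
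$$

So $M$ can be built from the upper endpoints, and $p(\theta|x)$ remains a product of truncated Gamma laws. One can take for $\kappa$ twice the ratio of the largest to the smallest eigenvalue of the conditional precision, over these intervals.

## IV. Conclusion

For log-concave scalar factors with a Gaussian coupling, over-relaxation reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$. The sampler is exactly invariant, rejects no move and uses a bounded number of products per step. Its rate does not depend on the dimension, and under a transport inequality it holds from a cold start.

The numerical constants are large, and we have not tried to optimize them or to test the method experimentally. Non-Gaussian terms in $Mx$ must have the location-mixture form (1), which excludes unsmoothed total variation. Semi-blind models in which $M$ itself changes are not covered. It also remains open whether the logarithm in Proposition 1 is necessary.

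## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The density of $\lambda_u$ is positive and continuous inside its support, so $T$ is $C^1$ by the implicit function theorem. The contraction theorem gives $0\le\partial_sT\le1$.

Let $S\sim\mathcal N(0,1)$, and let $p$ be the density of $\lambda_u$ at $T(u,s)$. For $Y\sim\lambda_u$ we have $\partial_u\Gamma_u(t)=-\operatorname{Cov}(Y,\mathbf 1_{Y>t})$. Differentiating $\Gamma_u(T(u,s))=\Phi(s)$ gives

$$
p\,\partial_uT=\operatorname{Cov}\big(T(u,S),\mathbf 1_{S>s}\big),\qquad p\,\partial_sT=\Phi'(s)=\operatorname{Cov}\big(S,\mathbf 1_{S>s}\big).
$$

Both $T(u,S)$ and $S-T(u,S)$ are nondecreasing functions of $S$. Their covariances with $\mathbf 1_{S>s}$ are therefore nonnegative. Hence $0\le\partial_uT\le\partial_sT$.

By symmetry, it suffices to prove (3) when $d=u-u'\ge0$ and $e=s-s'\ge0$. The first difference in (3) then lies in $[0,d+e]$, and the second is at least $-e$.

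The function $r\mapsto T(u-r,-s+r)$ is nondecreasing. Therefore

$$
T(u,-s)-T(u',-s')\le T(u-e,-s')-T(u',-s')\le(d-e)_+.
$$

The left side of (3) is thus at most $(d+e)^2+(d-e)^2+e^2=2d^2+3e^2$. ∎

*Proof of Lemma 2.* Let $u,u'$ be the parameter vectors of $P_a,P_{a'}$. Since $\|V\|\le1$, we have $|u-u'|\le|a-a'|$. We may assume that $k=\mathrm{KL}(q|P_a)$ is finite.

Write $q$ as the law of $T(u,S)$, with $T$ acting coordinatewise. The law of $S$ has relative entropy $k$ with respect to the standard Gaussian. So $S$ can be coupled with a standard Gaussian $S'$ such that $\mathbb E|S-S'|^2\le2k$.

The vector $T(u,-S)$ has law $R_aq$, and both $T(u',S')$ and $T(u',-S')$ have law $P_{a'}$. Summing (3) over the coordinates proves (4).

The laws $P_a$ form an exponential family with natural parameter $u$. Their covariances are at most $I$, because $T$ is 1-Lipschitz in $s$. Taylor's formula for the log-partition function gives the first bound in (5).

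The same coupling shows that the means of $q$ and $P_a$ differ by at most $\sqrt{2k}$. Since $\log(dP_a/dP_{a'})$ is affine with gradient $u-u'$,

$$
\mathrm{KL}(q|P_{a'})\le k+\tfrac12|u-u'|^2+|u-u'|\sqrt{2k}\le2k+|a-a'|^2.\qquad∎
$$

### B. Entropy along an orbit of reflections

Reflections conserve the joint entropy, and a refresh dissipates only its conditional part. We must therefore show that the conditional part becomes large along an orbit. Lu [19] uses a Wasserstein corrector for this purpose in continuous time. We use instead the Moreau envelopes of the entropy, as in [31], at all dyadic scales.

Let $X_0$ be the pivot and $X_1$ the other block. Assume that their joint relative entropy $H$ is finite and that $X_0$ has a finite second moment. Define $(X_n)_{n\in\mathbb Z}$ by

$$
X_{n+1}=R_{X_n}X_{n-1}.
$$

Steps 2 and 3 of a run lead to the pair $(X_n,X_{n+1})$, with pivot $X_n$.

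Let $\mu_n$ be the law of $X_n$, and let $\Pi_n$ be the corresponding marginal of $\Pi$. Put

$$
h_n=\mathrm{KL}(\mu_n|\Pi_n),\qquad k_n=H-h_n.
$$

Reflections are bijections that preserve $\Pi$, so every consecutive pair has relative entropy $H$. Let $q_a^\pm$ be the law of $X_{n\pm1}$ given $X_n=a$. Then $q_a^-=R_aq_a^+$, and the chain rule gives

$$
k_n=\mathbb E\,\mathrm{KL}(q_{X_n}^\pm|P_{X_n}).
$$

By (4), when the joint entropy is finite and one block has a finite second moment, so does the other. Second moments therefore stay finite under reflections and refreshes.

For $j\ge1$, set $\delta_j=4^{1-j}$ and

$$
F_j(n)=\min_\nu\big\{\mathrm{KL}(\nu|\Pi_n)+\delta_jW^2(\mu_n,\nu)\big\}.
$$

The minimum exists because entropy sublevel sets are weakly compact and both terms are weakly lower semicontinuous. For $j\le0$, set $F_j(n)=h_n$. Then $0\le F_{j+1}\le F_j\le h$. Write

$$
d_j=F_j-F_{j+1},\qquad \Delta f(n)=f(n+1)-2f(n)+f(n-1).
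$$

**Lemma 3.** For all $j\in\mathbb Z$, at every index $n$,

$$
\Delta F_j\le4^{-j}\big(24k-\tfrac12d_{j+1}+\tfrac14d_j\big).\tag{7}
$$

*Proof.* Fix $n$. For $j\ge1$, let $\nu_j$ be a minimizer, and put $e_j=\mathrm{KL}(\nu_j|\Pi_n)$ and $w_j=W(\mu_n,\nu_j)$. Write $\nu P=\int P_a\,\nu(da)$, and let

$$
D_j=e_j-\mathrm{KL}(\nu_jP|\Pi_{n+1}).
$$

*Step 1: a bound on the second difference.* Couple $X_n$ optimally with $Y\sim\nu_j$. Convexity of $W^2$ under mixtures, followed by (4), gives

$$
W^2(\mu_{n+1},\nu_jP)+W^2(\mu_{n-1},\nu_jP)\le\mathbb E\big[W^2(q^+_{X_n},P_Y)+W^2(q^-_{X_n},P_Y)\big]\le2w_j^2+6k_n.
$$

Since $\Pi_{n+1}=\Pi_{n-1}$, the law $\nu_jP$ is a competitor in both $F_j(n+1)$ and $F_j(n-1)$. Hence

$$
\Delta F_j\le6\delta_jk_n-2D_j.\tag{8}
$$

*Step 2: a lower bound on $D_j$.* Let $(Y,Y')$ be an optimal coupling of $\nu_j$ and $\nu_{j+2}$. Put $s=\delta_{j+2}=\delta_j/16$ and $Y_s=(1-s)Y+sY'$. Given $(Y,Y')$, draw $Z\sim P_Y$.

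We apply the chain rule to the pair $(Y_s,Z)$, as in the shifted composition rule of [32]. With convexity of entropy, (5) and displacement convexity, this gives

$$
\begin{aligned}
\mathrm{KL}(\nu_jP|\Pi_{n+1})&\le\mathrm{KL}(\operatorname{law}Y_s|\Pi_n)+\mathbb E\,\mathrm{KL}(P_Y|P_{Y_s})\\
&\le(1-s)e_j+se_{j+2}+\tfrac12s^2W^2(\nu_j,\nu_{j+2}).
\end{aligned}
$$

Now use $W^2(\nu_j,\nu_{j+2})\le2w_j^2+2w_{j+2}^2$ and $e_{j+2}+sw_{j+2}^2=F_{j+2}$. We obtain

$$
D_j\ge s\big(e_j-F_{j+2}-sw_j^2\big)=s\big(d_j+d_{j+1}-\tfrac{17}{16}\delta_jw_j^2\big).
$$

Taking $\nu_j$ as a competitor in $F_{j+1}$ shows that $\delta_jw_j^2\le\frac43d_j$. Hence $D_j\ge s(d_{j+1}-\frac12d_j)$. Together with (8), this proves (7) for $j\ge1$.

*Step 3: the indices $j\le0$.* Couple $X_n$ optimally with $Y\sim\nu_1$, independently of the orbit given $X_n$. The chain rule for $(Y,X_{n\pm1})$ and (5) give

$$
h_{n\pm1}\le e_1+\mathbb E\,\mathrm{KL}(q_{X_n}^\pm|P_Y)\le e_1+2k_n+w_1^2=F_1(n)+2k_n.
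$$

Therefore

$$
\Delta h\le4k_n-2d_0.\tag{9}
$$

Since $d_j=0$ for $j<0$, this implies (7) for $j\le-1$.

For $j=0$, take as a competitor in $F_1$ the point at one quarter of the geodesic from $\mu_n$ to $\nu_2$. Displacement convexity gives

$$
F_1\le\tfrac34h+\tfrac14e_2+\tfrac1{16}w_2^2=\tfrac34F_0+\tfrac14F_2.
$$

Thus $d_0\ge d_1/4$, and (9) implies (7) for $j=0$. ∎

An average over scales removes the positive term $d_j/4$. Define

$$
G_j=\frac{13}{16}\sum_{l\ge0}\Big(\frac3{16}\Big)^lF_{j-l}.
$$

The weights sum to one. So $G_0=h$ and $0\le G_{j+1}\le G_j\le h$. Each $G_j(n)$ depends only on $\mu_n$ and $\Pi_n$.

**Lemma 4.** For $j\ge0$ and $J\ge1$,

$$
\Delta G_j\le4^{-j}\Big(78k-\tfrac18(G_j-G_{j+1})\Big),\tag{10}
$$

$$
G_J(n)\le\tfrac14h_n+13\cdot4^{-J}W^2(\mu_n,\Pi_n).\tag{11}
$$

*Proof.* Summing (7) with these weights gives

$$
4^j\Delta G_j\le\frac{13}{16}\Big(96k-\tfrac12d_{j+1}-\tfrac18\sum_{l\ge0}\big(\tfrac34\big)^ld_{j-l}\Big).
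$$

All the $d_i$ are nonnegative, and $G_j-G_{j+1}=\frac{13}{16}\sum_l(\frac3{16})^ld_{j-l}$. This proves (10).

For (11), the terms with $l\ge J$ contribute $(3/16)^Jh\le h/4$. For $l<J$, the competitor $\nu=\Pi_n$ gives $F_{J-l}\le4^{1-J+l}W^2(\mu_n,\Pi_n)$. Summing the geometric series gives (11). ∎

### C. Proof of Theorem 1

**Invariance and cost.** The run lengths are independent of the state, and every update preserves $\Pi$. Hence $\mathcal K_J$ preserves $\Pi$.

The law $p_j(n)\propto r_j^{|n|}$ satisfies $\Delta p_j=4^{-j}(p_j-\mathbf 1_{\{0\}})$. For $n\sim p_j$ and $f$ of polynomial growth, summation by parts gives

$$
\mathbb Ef(n)-f(0)=4^j\,\mathbb E\,\Delta f(n).\tag{12}
$$

With $f(n)=n^2$ this gives $\mathbb E|n|\le\sqrt2\,2^j$. The expected number of reflections is therefore at most

$$
14\sqrt2\sum_{j=0}^{J-1}(J-j)2^j\le40\cdot2^J.
$$

There are $7J(J+1)$ runs, each with one refresh.

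**One run.** We may assume that the right side of (6) is finite. Put $H_0=\mathrm{KL}(\mu|\Pi)$.

Condition on the run lengths drawn so far. Let $H$ be the resulting joint entropy, and evaluate the $G_j$ at the law of the pivot. Primes denote values after the next run, whose signed length is $n$.

The refresh does not change the pivot, so $G_j'=G_j(n)$. It divides the conditional entropy by at least 4, so

$$
H-H'\ge\tfrac34k_n,\qquad H'-h_n\le\tfrac14k_n\le\tfrac13(H-H').\tag{13}
$$

In particular, $H$ never increases.

Let $U_j=\mathbb E[G_j+104H]$, where the expectation is over all run lengths. By (13), $78k_n\le104(H-H')$. For a run of level $j$, apply (12) and (10) to $G_j$, and then to $G_{j+1}$. This yields

$$
U_j'-U_j\le-\tfrac18\big(U_j'-U_{j+1}'\big),\qquad U_{j+1}'\le U_{j+1}.\tag{14}
$$

**One level.** Let $u$ be the value of $U_{j+1}$ when level $j$ begins. By (14), $U_{j+1}\le u$ throughout this level, and each run gives

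$$
U_j'-u\le\tfrac89(U_j-u).
$$

At the start of the level, $U_j-u=\mathbb E[G_j-G_{j+1}]\le H_0$. Since $(8/9)^{14}<1/5$, at its end we have

$$
U_j\le u+5^{-(J-j)}H_0.
$$

**One cycle.** Chain these inequalities from $j=J-1$ down to $j=0$. The error terms sum to at most $H_0/4$. The initial pivot is $x$, so (11) bounds the initial value of $U_J$.

Let $H_*$ and $h_*$ be the expected joint and pivot entropies at the end of the cycle. We obtain

$$
h_*+104H_*\le\big(104+\tfrac12\big)H_0+13\cdot4^{-J}W^2(\mu_x,\Pi_x).
$$

Applying (13) to the last run gives $h_*\ge H_*-\frac13(H_0-H_*)$. Consequently

$$
\tfrac{316}3H_*\le\big(\tfrac{316}3-\tfrac12\big)H_0+13\cdot4^{-J}W^2(\mu_x,\Pi_x).
$$

Finally, $\mathrm{KL}(\mu\mathcal K_J|\Pi)\le H_*$ by convexity. Since $3/632>1/211$ and $39/316<1/8$, this proves (6). ∎

### D. Proof of Proposition 1

We first show that both marginals satisfy $W^2\le6\kappa\,\mathrm{KL}$. For $\Pi_x$ this follows from H-1.

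Given a law $\nu$ of $z$, form the joint law $\nu(dz)P_z(dx)$. Its entropy equals $\mathrm{KL}(\nu|\Pi_z)$ and splits as $h+k$, where $h$ is the entropy of its $x$-marginal. Couple this marginal optimally with $\Pi_x$. Then (4) and H-1 give

$$
W^2(\nu,\Pi_z)\le4\kappa h+6k\le6\kappa\,\mathrm{KL}(\nu|\Pi_z).
$$

Since $4^J\ge512\kappa$, inequality (11) now gives $G_J\le h/2$ at every index of an orbit. Put

$$
G=\sum_{j=0}^{J-1}4^{j-J}G_j,\qquad\text{so that}\qquad 0\le G\le H/3.
$$

Summing (10) over $j$ and using $h=H-k$ gives

$$
4^J\Delta G\le78Jk-\tfrac18(h-G_J)\le79Jk-\tfrac1{16}H.
$$

Let $U=\mathbb E[G+106JH]$. By (12) and (13), a run of level $J$ gives

$$
U'\le U-\tfrac1{16}\mathbb EH\le\Big(1-\frac1{1712J}\Big)U.
$$

Since $106J\,\mathbb EH\le U\le107J\,\mathbb EH$, the result follows by iteration and convexity of entropy. ∎
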